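# Transformation Models with Many Covariates: the Minimax Rate via Higher-Order Self-induced Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the transformation model with both the transformation and the error distribution unknown, when the number $p$ of covariates grows with the sample size $n$ and no sparsity is assumed. Suppose that the error density has $s$ derivatives and exponential tails. Over fixed designs with leverages of order $p/n$, the minimax error for one coefficient is shown to be $n^{-1/2}+(p/n)^{s+1/2}$, up to a logarithmic factor in the second term. Root-$n$ estimation is therefore possible when $p=O(n^{2s/(2s+1)})$, and this exponent cannot be raised. The upper bound is attained by a rank procedure that needs neither a bandwidth nor a continuous covariate. The lower bound rests on an identity between rotations of the circle. When $p$ is proportional to $n$, that identity yields analytic models with different coefficients and exactly the same distribution of the data.

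## 1. Introduction

Suppose that responses $Y_1,\dots,Y_n$ depend on fixed covariate vectors $x_i\in\mathbb R^p$ through
$$Y_i=H(x_i^\top\beta+\varepsilon_i).\tag{1.1}$$
The errors are independent with a common unknown distribution function $F$, and $H$ is unknown and strictly increasing. Specifying $H$ gives the linear and accelerated failure time models. Specifying $F$ gives the proportional hazards and proportional odds models. With both left free, $\beta$ is determined at most up to scale. We set $\beta_p=1$ and take $\theta=\beta_1$ as the parameter of interest.

For fixed $p$ the theory is mature. Han (1987) introduced the maximum rank correlation estimator, and Sherman (1993) proved that it is root-$n$ consistent and asymptotically normal. Horowitz (1996) and Chen (2002) estimated $H$. Zhang, Jin, Shao and Ying (2013), following Brown and Wang (2005), averaged the rank correlation over the sampling error of its own maximizer. They showed that this self-induced smoothing gives standard errors without a bandwidth and adds negligible bias.

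Less is known when $p$ grows. Fan, Han, Li and Zhou (2020) obtained root-$n$ normality of Han's estimator under conditions that require $p^5/n\to0$. Khan, Lan, Tamer and Yao (2021) treated iterative estimators with slowly growing $p$. For smooth parametric estimating equations, Lin, Su, Mou, Ding and Wainwright (2024) reached $p$ of nearly the order $n^{2/3}$ with the jackknife. Special structure also helps: elliptical covariates make least squares Fisher consistent up to scale (Li and Duan, 1989), and one-way fixed effects can be eliminated by rank comparisons (Abrevaya, 1999).

For a general design, the difficulty is that an estimated index has error of order $\tau=(p/n)^{1/2}$. Smoothing on this scale typically produces a bias of order $\tau^2$, which matters once $p$ reaches $\sqrt n$. One might expect this bias to be entirely removable. If $H$ were known, least squares would be unbiased in every dimension, and $H$ is a single function of one variable on which all $n$ observations carry information.

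We show that the bias can be reduced to order $\tau^{2s+1}$, where $s$ is the smoothness of the error density, and that up to a logarithmic factor no method does better. One derivative thus permits $n^{2/3}$ covariates, and two permit $n^{4/5}$. The hard instance is an ordinary design, with three periods and group-specific linear trends. When its groups have bounded size, $\theta$ can fail to be identified. Failures of identification are known for binary panel data (Chamberlain, 2010), but here the response is continuous and $H$ is invertible.

Several ingredients are borrowed. The bias correction is a generalized jackknife (Schucany, Gray and Owen, 1971). Rates of the form $n^{-1/2}+(p/n)^{\kappa/2}$ arise for known $\kappa$-smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021). Linton, Sperlich and Van Keilegom (2008) fitted parametric transformations by making residuals independent of covariates. Priors with matching moments are used as in Lepski, Nemirovski and Spokoiny (1999). Periodic distortions of $H$ are a familiar ambiguity for lattice-valued indices; compare Ridder (1990). To our knowledge, the rate for (1.1) is new, as is the fact that such distortions can conceal a change in $\theta$.

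Section 2 gives the method, the theorems and their proofs. Section 3 treats censoring and unknown smoothness, and Section 4 discusses what remains open. Supporting lemmas are in the Appendix.

## 2. Main Results

We first construct the estimator, then state the upper and lower bounds, and then prove them.

Let $X$ be the $n\times p$ design matrix, $P$ the orthogonal projection on its column space, $M=I-P$ and $u=X\beta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Functions act on vectors coordinatewise. Let $\Lambda$ be the standard logistic distribution function.

Fix an integer $s\ge1$. Let $\mathcal G(R)$ consist of the $s+1$ times continuously differentiable functions $\Gamma$ on $\mathbb R$ with
$$|\Gamma(0)|\le R,\qquad \Gamma'\ge 1/R,\qquad |\Gamma^{(k)}|\le R\quad(1\le k\le s+1),$$
and let $\mathcal F(R)=\{\Lambda\circ\Gamma:\Gamma\in\mathcal G(R)\}$.

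### 2.1. Methods

The design contains a constant column, which is neither its first nor its last. Choose vectors $w,w^\circ\in\mathbb R^n$ with
$$X^\top w=e_1,\qquad X^\top w^\circ=e_p,\tag{2.1}$$
where $e_j$ is the $j$th coordinate vector. The entries of each sum to zero, and $w^\top u=\theta$, $w^{\circ\top}u=1$.

Move the mean of the errors into the intercept, so that $E\varepsilon_i=0$. Define
$$G(v)=\frac1n\sum_iF(v-u_i),\qquad T=\Lambda^{-1}\circ G,\qquad S_i=T(u_i+\varepsilon_i).$$
With $Q_0=T^{-1}$, we have the linear model $Q_0(S)=u+\varepsilon$. Whatever $H$ may be, $S_i$ is approximated by the rank score
$$\hat S_i=\Lambda^{-1}\{\operatorname{rank}(Y_i)/(n+1)\}.$$
Under the assumptions of Subsection 2.2, Lemma 1 supplies a constant $R_1=R_1(s,R)$ such that, after the centering, $|u_i|\le R_1$, $Q_0\in\mathcal G(R_1)$ and $F\in\mathcal F(R_1)$. We search these classes for a pair $(Q,K)$ that imitates $(Q_0,F)$.

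Let $b\mapsto[b]$ be a fixed $C^\infty$ function that equals $b$ for $|b|\le R_1$ and has a compactly supported derivative. Let $\Psi$ consist of the $C^{s+1}$ functions with $\psi(0)=0$ and $|\psi^{(k)}|\le1$ for $1\le k\le s+1$. For a score $x$ and an index value $b$, put
$$\phi_{Q,K}(x,b)=\int\{I(x\le y)-K(Q(y)-[b])\}^2dy+(b-[b])^2,$$
$$\phi_{Q,\psi}(x,b)=\psi(Q(x)-[b]).$$
The first function measures the fit of the conditional distribution. The second is used to check that the residuals are balanced along $w$ and $w^\circ$.

Evaluating either function at an estimated index smooths it by the sampling error of that index. To raise the order of this smoothing, let $m=2s$ and define
$$\mathcal Jg(\xi_1,\dots,\xi_m)=\frac1{m!}\sum_{\emptyset\ne A\subset\{1,\dots,m\}}(-1)^{m-|A|}|A|^m\,g\Big(\frac1{|A|}\sum_{j\in A}\xi_j\Big).\tag{2.2}$$
For a function of $(x,b)$, the operator $\mathcal J$ acts on $b$.

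**Algorithm 1.**

1. Assign the observations independently and uniformly to $m+1$ folds.
2. For $Q\in\mathcal G(R_1)$, regress $Q(\hat S)$ on $X$ within each fold. Let $\hat u_i(Q)\in\mathbb R^m$ collect the predictions at $x_i$ from the folds that do not contain $i$.
3. Find $(\hat Q,\hat K)\in\mathcal G(R_1)\times\mathcal F(R_1)$ that minimizes, to within $1/n$,
$$C_n(Q,K)=\frac1n\sum_i\mathcal J\phi_{Q,K}(\hat S_i,\hat u_i(Q))+\max_{z\in\{w,w^\circ\}}\sup_{\psi\in\Psi}\Big|\sum_iz_i\,\mathcal J\phi_{Q,\psi}(\hat S_i,\hat u_i(Q))\Big|.$$
4. Report $\hat\theta=w^\top\hat Q(\hat S)/w^{\circ\top}\hat Q(\hat S)$, truncated to $[-R^2,R^2]$. Report zero if any step is undefined.

*Remark 1.* The function $Q_0$ has $s+1$ derivatives even when $H$ has none. Averaging over the error adds $s$ more. The expected losses therefore have $2s+1$ derivatives in the index, and (2.2) acts on them as a kernel of that order. The scale of this kernel is set by the sampling error itself.

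### 2.2. Large-sample properties

There are three results: an error bound for Algorithm 1 on every admissible design, a nearly matching lower bound, and a failure of identification when $p$ is proportional to $n$.

**Assumption 1.** The matrix $X$ has full column rank, and $\max_iP_{ii}\le\tau^2$. The vectors in (2.1) satisfy $|w_i|,|w_i^\circ|\le R/n$.

**Assumption 2.** The function $H$ is strictly increasing, $\beta_p=1$, and $\max_i|x_i^\top\beta|\le R$.

**Assumption 3.** The error distribution belongs to $\mathcal F(R)$.

The condition on the weights says that the first and last covariates are not nearly collinear with the rest; see Appendix B. Assumption 3 describes densities with $s$ derivatives and exponential tails. All the covariates may be discrete.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\tau\le(\log n)^{-5}$. For every $\alpha\in(0,1)$ there is a constant $C=C(s,R,\alpha)$ such that*
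$$\Pr\{|\hat\theta-\theta|>C(n^{-1/2}+\tau^{2s+1})\}\le\alpha .$$

For the lower bounds we use the design
$$x_i^\top\beta=\beta_{\rm int}+\theta\,I(t_i=1)+\lambda_{g(i)}t_i+d_i.\tag{2.3}$$
There are $p-3$ groups $g$, each with its own trend $\lambda_g$. Every group contains $r=\lfloor n/\{6(p-3)\}\rfloor$ copies of each pair $(t,d)\in\{0,1,2\}\times\{0,1\}$. Any remaining rows have $t=d=0$.

For $4\le p\le n/6$, this design satisfies Assumption 1 with $R=6$ and $\tau^2=12p/n$. Indeed, every row occurs at least $r$ times, so its leverage is at most $1/r$. On the grouped rows, take $w$ proportional to $(-1,2,-1)$ across the periods and $w^\circ$ proportional to $2d-1$, and give the remaining rows weight zero.

**Theorem 2.** *Let $R\ge6$ and $4\le p\le n/6$. There is a constant $c=c(s)>0$ such that, in design (2.3), every estimator $\tilde\theta$ satisfies*
$$\sup\Pr\Big\{|\tilde\theta-\theta|\ge c\Big(n^{-1/2}+\min\Big\{\frac p{n\log n},\frac1{\log^2n}\Big\}^{s+1/2}\Big)\Big\}\ge\frac13 .$$
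*The supremum is over $(\beta,H,F)$ obeying Assumptions 2 and 3. It may be restricted to $H\in\mathcal G(R)$.*

*Remark 2.* Consider designs with $\tau^2=O(p/n)$. If $p=O(n^{2s/(2s+1)})$, Theorem 1 gives root-$n$ estimation, and uniformly valid confidence intervals of length $O(n^{-1/2})$. If $p/(n^{2s/(2s+1)}\log n)\to\infty$, Theorem 2 rules out both in design (2.3). In contrast, if $H$ is known, then $w^\top H^{-1}(Y)$ is root-$n$ consistent for every $p$.

If the trends may be unbounded and the error tails need not be exponential, consistency itself is lost.

**Theorem 3.** *Fix $r\ge1$ and any $0<\theta_0<\theta_1<1/2$. For $k=0,1$ there exist an analytic diffeomorphism $H_k$, a positive analytic error density $f_k$ and a distribution $\Pi_k$, the last two with all moments finite, that have the following property. In design (2.3), with trends drawn independently from $\Pi_k$, the models $(\theta_0,H_0,f_0)$ and $(\theta_1,H_1,f_1)$ give the same law to $(Y_1,\dots,Y_n)$, for every number of groups.*

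*Remark 3.* The ratio $p/n$ in Theorem 3 is about $1/(6r)$, and so can be arbitrarily small. Discreteness of the covariates does not by itself explain the failure. With a fixed number of groups, Theorem 1 gives the root-$n$ rate in the same design.

Both lower bounds come from the next identity. It is an explicit instance of the classical fact that rotation numbers of circle maps are not additive; see Ghys (2001).

**Proposition 1.** *Let $0<\theta_0\le\theta_1<1/2$, and define $a\ge0$ by*
$$\sin\pi\theta_1=\cosh a\,\sin\pi\theta_0 .$$
*There are increasing analytic diffeomorphisms $A,B$ of $\mathbb R$, commuting with integer translations, such that*
$$B^{-1}\{\theta_1+\tfrac12+B(A(x))\}=\theta_0+A(x+\tfrac12)\qquad(x\in\mathbb R).\tag{2.4}$$
*For fixed $\theta_0$ and $a\to0$, the maps $A$, $B$, $B\circ A$ and their inverses differ from the identity by $O(a)$ in every $C^k$ norm.*

### 2.3. Proofs

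Constants $c,C$ depend only on $s$ and $R$, and on the probability level when one is fixed. The same uniformity applies to $O(\cdot)$ and $O_p(\cdot)$.

Let $F_i$ be the distribution function of $S_i$. Let $D_j$ be the diagonal indicator matrix of fold $j$, and let
$$L_j=X(X^\top D_jX)^{-1}X^\top D_j .$$
Thus $L_jQ(\hat S)$ is the vector of predictions from fold $j$.

**Proof of Theorem 1.** Put $\delta_n=n^{-1/2}+\tau^{2s+1}$. Since $|\theta|,|\hat\theta|\le R^2$, we may take $n$ large. We condition on the folds and work on an event of probability at least $1-\alpha$ on which the bounds of Lemmas 3 and 4 hold.

For a candidate $Q$, let $\mu=EQ(S)$. Let $\bar u_i$ be the average of $(L_j\mu)_i$ over the $m$ folds that do not contain $i$, and let $b_i=[\bar u_i]$. Define
$$\begin{aligned}\mathcal D(Q,K)={}&\frac1n\sum_i\Big[\int\{F_i(y)-K(Q(y)-b_i)\}^2dy+(\bar u_i-b_i)^2\Big]\\&+\max_{z\in\{w,w^\circ\}}\sup_{\psi\in\Psi}\Big|\sum_iz_iE\psi(Q(S_i)-b_i)\Big|.\end{aligned}\tag{2.5}$$
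At the truth, $\mu=\bar u=b=u$, so $\mathcal D(Q_0,F)=0$.

We first compare $C_n$ with $\mathcal D$. Split each sum in $C_n$ according to the fold of $i$ and the subset in (2.2). This gives a bounded number of statistics of the form treated in Lemma 4. Up to $Cn^{-1/2}$, uniformly in $(Q,K,\psi)$, we may therefore replace $\hat S$ by $S$ and take expectations.

After this replacement, the $m$ predictions at $x_i$ are independent of one another and of $S_i$. The rows of $L_j$ have norm at most $C\tau$, and the $Q(S_k)$ have bounded moments. By the Marcinkiewicz–Zygmund inequality, each centered prediction has $L^{m+1}$ norm at most $C\tau$. Lemma 1(iii) then allows us to apply Lemma 2 to $b\mapsto E\phi(S_i,b)$. The total error is at most
$$C\Big\{\tau^{2s+1}+\frac1n\sum_j|(L_j-P)\mu|^2\Big\}.$$
Put $c_n=n^{-1}\sum_i\int F_i(1-F_i)$, which does not depend on the candidate. Lemma 3 now gives
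$$|C_n(Q,K)-c_n-\mathcal D(Q,K)|\le C\{\delta_n+\tau|M\mu|^2/n\}.\tag{2.6}$$

Next we bound $|M\mu|$ in terms of $\mathcal D$. If $e_K$ is the mean of $K$, then
$$\mu_i-b_i-e_K=\int\{K(Q(y)-b_i)-F_i(y)\}Q'(y)\,dy .$$
The integrand is $O(e^{-c|y|})$. Restricting the integral to $|y|\le C\log n$ and applying the Cauchy–Schwarz inequality gives
$$|\mu-\bar u-e_K\mathbf 1|^2\le Cn(\log n)\mathcal D(Q,K)+C .$$
The design contains a constant, so
$$|M\mu|\le|\mu-\bar u-e_K\mathbf 1|+|\bar u-P\mu| .$$
By Lemma 3, $|\bar u-P\mu|^2\le C\tau|M\mu|^2+Cn\tau^{4s+2}$. Absorbing the first of these terms, we obtain
$$|M\mu|^2/n\le C(\log n)\mathcal D(Q,K)+C\delta_n.\tag{2.7}$$

Now $C_n(\hat Q,\hat K)\le C_n(Q_0,F)+1/n$. Combining this with (2.6) and (2.7),
$$\mathcal D(\hat Q,\hat K)\le C\delta_n+C\tau(\log n)\,\mathcal D(\hat Q,\hat K).$$
Since $\tau\log n\to0$, it follows that $\mathcal D(\hat Q,\hat K)\le C\delta_n$.

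For the vector $\mu$ that corresponds to $\hat Q$, Lemma 5 yields
$$|w^\top\mu-\theta\,w^{\circ\top}\mu|\le C\delta_n,\qquad w^{\circ\top}\mu\ge c .$$
By Lemma 4, $|z^\top\{\hat Q(\hat S)-\mu\}|\le Cn^{-1/2}$ for $z=w,w^\circ$. Hence $|\hat\theta-\theta|\le C\delta_n$. ∎

**Proof of Proposition 1.** Let $\mathbf O_\varphi$ be the rotation of the plane through the angle $\varphi$, and let $\mathbf J=\mathbf O_{\pi/2}$. Put
$$\mathbf A=\operatorname{diag}(e^{a/2},e^{-a/2}),\qquad \mathbf W=\mathbf O_{\pi\theta_0}\mathbf A\mathbf J\mathbf A^{-1},\qquad\varphi=\pi\theta_1+\pi/2 .$$
Then $\det\mathbf W=1$ and $\operatorname{tr}\mathbf W=-2\cosh a\sin\pi\theta_0=2\cos\varphi$. Hence $\mathbf W=(\cos\varphi)\mathbf I+(\sin\varphi)\mathbf J_a$, where $\mathbf J_a$ has trace zero and determinant one.

The matrix $\mathbf J^{-1}\mathbf J_a$ is symmetric with determinant one. For fixed $\theta_0$ it is analytic in $a$ and equals $\mathbf I$ at $a=0$, so it is positive definite. Let $\mathbf B$ be its positive square root. Since $\det\mathbf B=1$, we have $\mathbf B\mathbf J\mathbf B=\mathbf J$. Therefore $\mathbf B^{-1}\mathbf J\mathbf B=\mathbf J\mathbf B^2=\mathbf J_a$, and
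$$\mathbf B^{-1}\mathbf O_\varphi\mathbf B\mathbf A=\mathbf O_{\pi\theta_0}\mathbf A\mathbf J.\tag{2.8}$$

Let $\mathbf e(x)=(\cos\pi x,\sin\pi x)^\top$. Define $A$ by letting $\pi\{A(x)-x\}\in(-\pi/2,\pi/2)$ be the signed angle from $\mathbf e(x)$ to $\mathbf A\mathbf e(x)$. Define $B$ from $\mathbf B$ in the same way. These maps commute with integer translations, and their derivatives are $|\mathbf A\mathbf e(x)|^{-2}$ and $|\mathbf B\mathbf e(x)|^{-2}$. They are jointly analytic in $(a,x)$ and equal the identity at $a=0$, which gives the $O(a)$ bounds.

Applying (2.8) to $\mathbf e(x)$ shows that the two sides of (2.4) differ by an even integer. The difference is continuous in $a$ and vanishes at $a=0$, so it is zero. ∎

**Proof of Theorem 2.** Let $1/\ell$ be a positive integer. Put $A_\ell(x)=\ell A(x/\ell)$ and $B_\ell(x)=\ell B(x/\ell)$. For independent and identically distributed $\eta_i$, consider the following two models with zero intercept.

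| | $\theta$ | $H$ | $\varepsilon_i$ | trends |
|---|---|---|---|---|
| Model 0 | $\ell\theta_0$ | identity | $A_\ell(\eta_i)$ | $\lambda_g\in\ell\mathbb Z$ |
| Model 1 | $\ell\theta_1$ | $B_\ell^{-1}$ | $B_\ell(A_\ell(\eta_i))$ | $\lambda_g\in\ell\mathbb Z+\ell/2$ |

In both models,
$$Y_i=\ell\theta_0I(t_i=1)+A_\ell(\lambda_{g(i)}t_i+d_i+\eta_i).\tag{2.9}$$
To see this, note that $A_\ell$ and $B_\ell$ commute with translations by $\ell\mathbb Z$. The quantity $\lambda_{g(i)}t_i+d_i$ lies in $\ell\mathbb Z$ in Model 0, and also in Model 1 when $t_i\in\{0,2\}$. In the remaining case it lies in $\ell\mathbb Z+\ell/2$, and (2.9) follows from (2.4).

The responses are thus the same function of the variables $\lambda_{g(i)}t_i+\eta_i$ in both models. It remains to conceal which lattice carries the trends.

Take $\eta_i$ standard logistic and $N=\lceil2\log_2n\rceil$. Draw the trends independently as $\lambda_g=j\ell/2$, where $j$ is binomial $(N,1/2)$, conditioned to be even in Model 0 and odd in Model 1. Let $p_\lambda(y)=\prod_{i=1}^{6r}\Lambda'(y_i-\lambda t_i)$ be the density of $(\lambda t_i+\eta_i)$ in one group. The difference of the two mixtures is an $N$th finite difference, so its $L^1$ norm satisfies
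$$\Big\|2^{1-N}\sum_j(-1)^j\binom Njp_{j\ell/2}\Big\|_1\le2(\ell/4)^N\sup_{\lambda\in\mathbb R}\|\partial_\lambda^Np_\lambda\|_1 .$$

For real $x$ and $|v|<\pi$, we have $|\Lambda'(x+\mathrm iv)|\le\Lambda'(x)/\cos^2(v/2)$. It follows that $\|p_\lambda\|_1\le e^{12r\varrho^2}$ whenever $|\operatorname{Im}\lambda|\le\varrho\le1/2$. Cauchy's formula on a circle of radius $\varrho=\frac12\min\{1,(N/r)^{1/2}\}$ gives
$$\|\partial_\lambda^Np_\lambda\|_1\le N!\,\varrho^{-N}e^{3N}\le\big(2e^3\max\{N,\sqrt{Nr}\}\big)^N .$$
Choose $1/\ell=\lceil e^3\max\{N,\sqrt{Nr}\}\rceil$. The total variation distance is then at most $2^{-N}\le n^{-2}$ for one group, and at most $1/n$ for the whole sample. Moreover, $|u_i|\le3$ and
$$\ell^2\asymp\min\{p/(n\log n),\ 1/\log^2n\}.$$

Now set $\theta_0=1/6$ and $a=c_1\ell^s$. For each rescaled map in Proposition 1, the $k$th derivative of its difference from the identity is $O(a\ell^{1-k})$. If $c_1=c_1(s)$ is small, all these maps belong to $\mathcal G(R)$. The error distribution functions are $\Lambda\circ A_\ell^{-1}$ and $\Lambda\circ(B_\ell\circ A_\ell)^{-1}$, so both models are admissible. Their coefficients differ by
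$$\ell(\theta_1-\theta_0)\ge\frac{\ell(\cosh a-1)}{2\pi}\ge\frac{c_1^2\ell^{2s+1}}{4\pi}.$$
Any estimator misses by at least half this amount with probability at least $(1-1/n)/2$ under one of the two mixtures. The same then holds for some fixed vector of trends.

For the term $n^{-1/2}$, take $H$ to be the identity, logistic errors, zero trends and $\theta\in\{0,n^{-1/2}/2\}$. The Kullback–Leibler divergence is at most $1/16$, so the total variation distance is below $1/3$. Taking the larger of the two lower bounds proves the theorem. ∎

**Proof of Theorem 3.** Use Models 0 and 1 with $\ell=1$ and the given $\theta_0,\theta_1$. Let $q$ be a positive, analytic, rapidly decreasing density whose characteristic function $\hat q$ vanishes outside $[-1/(6r),1/(6r)]$. To obtain one, normalize the squared modulus of the Fourier transform of a smooth function with small support, and convolve it with a normal density.

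Let $\eta_i$ have density $q$. Let $\Pi_k$ put mass $q(\lambda)$ at each $\lambda\in\mathbb Z+k/2$. By Poisson summation, for $|\omega|\le1$,
$$\sum_{\lambda\in\mathbb Z+k/2}q(\lambda)e^{\mathrm i\omega\lambda}=\sum_{j\in\mathbb Z}(-1)^{jk}\hat q(\omega+2\pi j)=\hat q(\omega).$$
In particular, both $\Pi_k$ are probability distributions, and their characteristic functions $\hat\Pi_k$ agree on $[-1,1]$.

Within a group, the characteristic function of $(\lambda t_i+\eta_i)_i$ at $\xi$ is
$$\hat\Pi_k\Big(\sum_it_i\xi_i\Big)\prod_i\hat q(\xi_i).$$
Since $\sum_it_i=6r$, the product vanishes unless $|\sum_it_i\xi_i|\le1$. The expression therefore does not depend on $k$. By (2.9), neither does the law of the responses. The maps $A$ and $B$ are analytic and bi-Lipschitz, so the error densities have the stated properties. ∎

## 3. Extensions

Theorems 2 and 3 remain valid for right censored data. Suppose that the censoring times are independent of the responses given the covariates, and give them the same conditional law in the two models. The censored sample is then obtained from $Y$ by a common randomization, which cannot increase the total variation distance. The proof of Theorem 1 uses uncensored responses.

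The smoothness need not be known. Suppose only that $s\le\bar s$. Let $\hat\theta_k$ be the output of Algorithm 1 at smoothness $k$, and put $\delta_{n,k}=n^{-1/2}+\tau^{2k+1}$. The classes are nested. Hence there is $C=C(\bar s,R,\alpha)$ such that, with probability at least $1-\alpha$, we have $|\hat\theta_k-\theta|\le C\delta_{n,k}$ for all $k\le s$.

Following Lepski (1990), let $\hat s$ be the largest $k\le\bar s$ such that $|\hat\theta_k-\hat\theta_j|\le2C\delta_{n,j}$ for all $j\le k$. On the event above, $\hat s\ge s$, and therefore $|\hat\theta_{\hat s}-\theta|\le3C\delta_{n,s}$.

## 4. Discussion

In fixed dimension, leaving both $H$ and $F$ unspecified costs only a constant factor in precision. Zhang et al. (2013) accordingly suggested the general model as a reference against which its submodels can be checked. With many covariates, the cost can be a power of $n$, or identification itself. The transition occurs at $p=n^{2s/(2s+1)}$, up to a factor of $\log n$.

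That logarithmic gap is not closed here. The rate is also a worst case over designs, and particular designs can be easier. Theorem 1 gives no limiting distribution, and we have no efficient algorithm for the nonconvex minimization in Step 3. Finally, Assumption 3 covers the logistic law but excludes the lighter tails of the normal and extreme value laws.

## Appendix A. Lemmas and Proofs

We use the following two inequalities, along with Dudley's entropy bound for Gaussian processes.

*Matrix Chernoff inequality* (Tropp, 2015, Theorem 5.1.1). Let $\Sigma$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\nu$. Let $\nu_-$ and $\nu_+$ be the smallest and largest eigenvalues of $E\Sigma$. Then
$$E\|\Sigma\|\le2\nu_++\nu\log p,\qquad\Pr\{\lambda_{\min}(\Sigma)\le\nu_-/2\}\le p\,e^{-\nu_-/(8\nu)} .$$

*Pisier's inequality* (Pisier, 1986, Theorem 2.2). Let $Z,\tilde Z$ be independent standard normal vectors. For a finite family of integrable, locally Lipschitz functions $W_\gamma$,
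$$E\max_\gamma|W_\gamma(Z)-EW_\gamma(Z)|\le\frac\pi2E\max_\gamma|\tilde Z^\top\nabla W_\gamma(Z)| .$$
It extends to the separable families below by monotone convergence.

**Lemma 1.** *Under Assumptions 2 and 3, the following hold.*

*(i) There is $R_1=R_1(s,R)$ such that, after centering the errors, $|u_i|\le R_1$, $F\in\mathcal F(R_1)$ and $T,Q_0\in\mathcal G(R_1)$.*

*(ii) The density $f_i$ of $S_i$ satisfies $f_i\asymp F_i(1-F_i)\asymp\Lambda'$ and $|f_i^{(k)}|\le C\Lambda'$ for $k\le s$. Also, $n^{-1}\sum_iF_i=\Lambda$.*

*(iii) Uniformly over candidates, the functions $b\mapsto E\phi_{Q,K}(S_i,b)$ and $b\mapsto E\phi_{Q,\psi}(S_i,b)$ have bounded derivatives of orders $2,\dots,2s+1$. So does $\mu_Q(v)=EQ(T(v+\varepsilon_1))$.*

*Proof.* By the chain rule, compositions and inverses of members of $\mathcal G(R)$ lie in $\mathcal G(C)$. Write $f=F'$. Assumption 3 gives $f\asymp F(1-F)\le Ce^{-c|x|}$ and $|f^{(k)}|\le Cf$ for $k\le s$. In particular, the mean of $F$ is bounded, and a bounded shift changes each of $f$, $F$ and $1-F$ by a bounded factor.

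It follows that $G'\asymp G(1-G)$ and $|G^{(k)}|\le CG(1-G)$ for $1\le k\le s+1$. Differentiating $T=\log G-\log(1-G)$ proves (i). Part (ii) follows from $F_i(y)=F(Q_0(y)-u_i)$ and $G\circ Q_0=\Lambda$.

For (iii) we use one fact. If one function has bounded derivatives of orders $0,\dots,s$, and another has integrable derivatives of those orders, then their convolution has $2s$ bounded derivatives. This applies to
$$\mu_Q'(v)=\int(Q\circ T)'(y)f(y-v)\,dy\qquad\text{and}\qquad\frac d{db}E\psi(Q(S_i)-b)=-\int\psi'(v-b)q_i(v)\,dv,$$
where $q_i$ is the density of $Q(S_i)$. With $h=(Q^{-1})'$, it also applies to both terms of
$$\frac d{db}\int\{F_i(y)-K(Q(y)-b)\}^2dy=2\int h(v)F_i(Q^{-1}(v))K'(v-b)\,dv-2\int h(v)(KK')(v-b)\,dv .$$
Composition with $[\cdot]$ preserves these bounds. The derivatives of $(b-[b])^2$ of order at least two are bounded. ∎

**Lemma 2.** *Suppose that $|g''|,|g^{(m+1)}|\le C$. Let $\xi_1,\dots,\xi_m$ be independent, with means $y_j$ and $E|\xi_j-y_j|^{m+1}\le C\tau^{m+1}$. Let $\bar y$ be the average of the $y_j$, and put $\Delta=\max_j|y_j-\bar y|$. Then*
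$$|E\mathcal Jg(\xi)-g(\bar y)|\le C(\tau^{m+1}+\Delta^2).$$

*Proof.* For $k\le m$, the expression $|A|^{m-k}(\sum_{j\in A}\xi_j)^k$ is a polynomial of degree $m$ in the indicators $I(j\in A)$. The alternating sum in (2.2) extracts the coefficient of the product of all $m$ indicators. Hence $\mathcal J$ maps $x^k$ to
$$\binom mk^{-1}\sum_{|A|=k}\prod_{j\in A}\xi_j .$$
By independence, $E\mathcal Jq(\xi)=\mathcal Jq(y)$ for every polynomial $q$ of degree at most $m$. For affine $q$, this common value is $q(\bar y)$.

If $\Delta>\tau$, a first-order expansion of $g$ at $\bar y$ gives an error $O(\Delta^2+\tau^2)=O(\Delta^2)$. If $\Delta\le\tau$, an expansion of order $m$ gives $E\mathcal Jg(\xi)=\mathcal Jg(y)+O(\tau^{m+1})$. A first-order expansion then gives $\mathcal Jg(y)=g(\bar y)+O(\Delta^2)$. ∎

**Lemma 3.** *Under the conditions of Theorem 1, fix $\alpha>0$. For large $n$, with probability at least $1-\alpha$, the following hold for every fold $j$.*

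*(i) $L_j=N_jD_j$, where $N_j=PN_jP$ is symmetric and $\|N_j\|\le C$. The rows of $L_j$ have norm at most $C\tau$.*

*(ii) For all $Q\in\mathcal G(R_1)$, the vector $\mu=EQ(S)$ satisfies*
$$|(L_j-P)\mu|^2\le C\tau|M\mu|^2+Cn\tau^{4s+2}.$$

*Proof.* Put $v_i=(X^\top X)^{-1/2}x_i$. Then $\sum_iv_iv_i^\top=I$ and $|v_i|\le\tau$. By the matrix Chernoff inequality, $X^\top D_jX\succeq X^\top X/(2m+2)$ except with probability $pe^{-c/\tau^2}=o(1)$. Part (i) follows with $N_j=X(X^\top D_jX)^{-1}X^\top$, since $L_jL_j^\top=N_j\preceq(2m+2)P$.

For (ii), note that $L_j-P=L_jM$. If $Py=0$, then $L_jy=N_jP(D_j-ED_j)y$. Independence of the fold labels gives
$$E|P(D_j-ED_j)y|^2\le\sum_iP_{ii}y_i^2\le\tau^2|y|^2.\tag{A.1}$$

Partition $[-R_1,R_1]$ into $O(1/\tau)$ intervals of length at most $\tau$. Let $\mathcal V$ be the space of vectors $Mq(u)$, where $q$ is a polynomial of degree at most $2s$ on each interval. Its dimension is $O(1/\tau)$. Sum (A.1) over an orthonormal basis of $\mathcal V$ and apply Markov's inequality. With the required probability, this gives $|L_jy|^2\le C\tau|y|^2$ for all $y\in\mathcal V$.

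Finally, $\mu=\mu_Q(u)$. By Lemma 1(iii) and Taylor's theorem, some such $q$ satisfies $|\mu-q(u)|\le C\sqrt n\,\tau^{2s+1}$. Taking $y=Mq(u)$ proves (ii). ∎

**Lemma 4.** *Under the conditions of Theorem 1, fix folds that satisfy Lemma 3(i). Let $L$ be an average of some of the $L_j$, and let $|z_i|\le C/n$. Let $\phi_\gamma$ range over the functions $\phi_{Q,K}$, the functions $\phi_{Q,\psi}$, or the functions $(x,b)\mapsto Q(x)$. Put*
$$W_\gamma(y)=\sum_iz_i\,\phi_\gamma\big(y_i,(LQ(y))_i\big).$$
*Then $\sup_\gamma|W_\gamma(\hat S)-EW_\gamma(S)|=O_p(n^{-1/2})$.*

*Proof.* *Step 1: weights.* Let $\Omega=\operatorname{diag}\{(1+|S_i|)^4\}$. With $v_i$ as in Lemma 3, $\|\Omega P\|^2=\|\sum_i\Omega_{ii}^2v_iv_i^\top\|$. The sum has mean at most $CI$. Its terms with $|S_i|\le2\log n$ have norm at most $C\tau^2\log^8n\le C/\log^2n$. By Lemma 1(ii), the other terms contribute $O(n^{-1}\log^8n)$ in expectation. The matrix Chernoff inequality gives $E\|\Omega P\|^2\le C$. Consequently,
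$$b_n=(1+\|\Omega P\|)\,|\Omega\mathbf 1|/n\qquad\text{satisfies}\qquad Eb_n\le Cn^{-1/2}.$$
Since $\Omega$ commutes with each $D_j$, Lemma 3(i) also gives $\|\Omega L\|+\|\Omega L^\top\|\le C\|\Omega P\|$.

*Step 2: the parameter classes.* Put $\|g\|_*=|g(0)|+\sup_x|g'(x)|/(1+x^2)$, so that $|g(x)|\le\|g\|_*(1+|x|)^3$. Let $d(\gamma,\tilde\gamma)$ be the sum of the $\|\cdot\|_*$ distances between the components $Q$, $\Lambda^{-1}\circ K$ and $\psi$ that are present.

The derivatives of these components are uniformly bounded and Lipschitz. An $\epsilon$-net need only approximate them on $|x|\le C\epsilon^{-1/2}$. The metric entropy is therefore $O(\epsilon^{-3/2})$, and Dudley's integral is finite.

The partial derivatives of the losses are
$$\partial_1\phi_{Q,K}=2K(Q(x)-[b])-1,$$
$$\partial_2\phi_{Q,K}=2[b]'\int\{I(x\le y)-K(Q(y)-[b])\}K'(Q(y)-[b])\,dy+2(b-[b])(1-[b]'),$$
$$\partial_1\phi_{Q,\psi}=\psi'(Q(x)-[b])Q'(x),\qquad\partial_2\phi_{Q,\psi}=-\psi'(Q(x)-[b])[b]' .$$
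Since $K'$ and $K''$ decay exponentially, all three classes have the following properties:

- $|\partial_1\phi_\gamma|\le C$ and $|\partial_2\phi_\gamma|\le C(1+|b|)$;
- both derivatives are $C$-Lipschitz in $b$;
- replacing $\gamma$ by $\tilde\gamma$ changes each by at most $Cd(\gamma,\tilde\gamma)(1+|x|)^3$.

*Step 3: concentration.* With $\odot$ denoting the coordinatewise product,
$$\nabla W_\gamma(y)=z\odot\partial_1\phi_\gamma+Q'(y)\odot L^\top(z\odot\partial_2\phi_\gamma).$$
We have $|S|+|\hat S|\le C|\Omega\mathbf 1|$. Steps 1 and 2 therefore give, for every $y$ on the segment from $S$ to $\hat S$,
$$|\Omega\nabla W_\gamma(y)|\le Cb_n.\tag{A.2}$$
Changing one factor of the gradient at a time, and using $|Q(S)-\tilde Q(S)|\le d(\gamma,\tilde\gamma)|\Omega\mathbf 1|$, they also give
$$|\Omega^{1/4}\{\nabla W_\gamma(S)-\nabla W_{\tilde\gamma}(S)\}|\le Cb_n\,d(\gamma,\tilde\gamma).\tag{A.3}$$

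Write $S_i=\kappa_i(Z_i)$, where the $Z_i$ are independent standard normal variables and $\kappa_i$ is increasing. Lemma 1(ii) and the Mills ratio bound give
$$\kappa_i'(Z_i)\le C(1+|Z_i|)\le C(1+|S_i|).$$
Apply Pisier's inequality, and then Dudley's bound conditionally on $Z$. By (A.2) and (A.3),
$$E\sup_\gamma|W_\gamma(S)-EW_\gamma(S)|\le CEb_n\le Cn^{-1/2}.$$

*Step 4: ranks.* By (A.2) and the mean value theorem, it remains to prove that $|\Omega^{-1}(\hat S-S)|=O_p(1)$.

Put $\pi_i=\Lambda'(S_i)$ and $\Delta_i=\Lambda(\hat S_i)-\Lambda(S_i)$. Given $S_i$, the rank of $Y_i$ is one plus a sum of independent indicators. Its mean is $n\Lambda(S_i)+O(1)$ and its variance is at most $n\pi_i$. Hence
$$E\big[\min\{1,\Delta_i^2/\pi_i^2\}\mid S_i\big]\le C/(n\pi_i).$$

If $|\Delta_i|\le\pi_i/2$, then $|\hat S_i-S_i|\le2|\Delta_i|/\pi_i$. Otherwise we use $|\hat S_i-S_i|\le|S_i|+\log n$. When $|S_i|\ge(\log n)/4$, this last bound is at most $5|S_i|$. When $|S_i|<(\log n)/4$, Hoeffding's inequality shows that $|\Delta_i|>\pi_i/2$ has conditional probability $O(e^{-c\sqrt n})$. Thus
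$$E\{(\hat S_i-S_i)^2\mid S_i\}\le C(1+S_i^2)/(n\pi_i).$$
Since $\sum_if_i=n\Lambda'$, we conclude that
$$E|\Omega^{-1}(\hat S-S)|^2\le C\int\frac{1+x^2}{(1+|x|)^8}\,dx\le C.\qquad∎$$

The last lemma shows that a small value of (2.5) determines $\theta$, even if it does not determine $Q_0$. Its symmetry argument resembles Shapiro's (1973) proof that locally integrable additive functions are linear.

**Lemma 5.** *Under Assumptions 1–3, suppose that $\mathcal D(Q,K)\le\delta\le1$. Then $\mu=EQ(S)$ satisfies*
$$|w^\top\mu-\theta\,w^{\circ\top}\mu|\le C\delta,\qquad w^{\circ\top}\mu\ge c-C\sqrt\delta .$$

*Proof.* Put $\Phi=Q\circ T$ and $\zeta=K^{-1}\circ F$. Both belong to $\mathcal G(C)$. Define
$$\rho_i(e)=\Phi(u_i+e)-b_i-\zeta(e).$$
At $y=T(u_i+e)$, we have $F_i(y)-K(Q(y)-b_i)=K(\zeta(e))-K(\zeta(e)+\rho_i(e))$. The $b_i$ are bounded, and $K'$ is bounded below on compact sets. So, for each fixed $C_1$,
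$$\frac1n\sum_i\int_{|e|\le C_1}\rho_i(e)^2de\le C\delta.\tag{A.4}$$

Let $\chi$ be supported in a fixed bounded interval, with bounded derivatives of orders $0,\dots,s$. Define $\psi$ by $\psi(0)=0$ and $\psi'(\zeta(e))=\chi(e)/f(e)$. Then $\psi/C\in\Psi$. Taylor's theorem gives
$$E\psi(Q(S_i)-b_i)=E\psi(\zeta(\varepsilon_1))+\int\chi\rho_i+O\Big(\int_{|e|\le C_1}\rho_i^2\Big).$$
The remainder is confined to $|e|\le C_1$ because, for large $|e|$, both $\zeta(e)$ and $\Phi(u_i+e)-b_i$ lie on the same side of the support of $\psi'$.

Multiply by $z_i$, where $z\in\{w,w^\circ\}$, and sum. Since $\sum_iz_i=0$, (2.5) and (A.4) give $\sum_iz_i\int\chi\rho_i=O(\delta)$. Equivalently,
$$\sum_iz_i\int\chi(e)\Phi(u_i+e)\,de=(z^\top b)\int\chi+O(\delta).\tag{A.5}$$
Let $w^*=(u-u_\bullet\mathbf 1)/n$, where $u_\bullet$ is the average of the $u_i$. By (A.4) and the Cauchy–Schwarz inequality, (A.5) also holds for $z=w^*$, with error $O(\sqrt\delta)$.

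Fix a smooth, compactly supported probability density $k$. Put $\Phi_k(v)=\int k(e)\Phi(v+e)\,de$, and let $\Xi$ be an antiderivative of $\Phi_k$. For $y\in\{w,w^\circ,w^*\}$, choose
$$\chi(e)=\sum_jy_j\int_0^{u_j}k(e-t)\,dt,\qquad\text{so that}\qquad\int\chi=y^\top u .$$
This choice is admissible because $\sum_j|y_j|\le C$ and the $u_j$ are bounded. Since $\sum_jy_j=0$, (A.5) becomes
$$\sum_{i,j}z_iy_j\,\Xi(u_i+u_j)=(z^\top b)(y^\top u)+O(\delta),\tag{A.6}$$
again with error $O(\sqrt\delta)$ when $z=w^*$.

The left side of (A.6) is symmetric in $z$ and $y$. Exchanging $w$ and $w^\circ$ gives
$$w^\top b=\theta\,w^{\circ\top}b+O(\delta).$$

Next, $\sigma^2=w^{*\top}u$ is the empirical variance of the $u_i$, and $1=w^{\circ\top}u\le R\sigma$. Exchanging $w^*$ and $w^\circ$ in (A.6) gives $\sigma^2w^{\circ\top}b=w^{*\top}b+O(\sqrt\delta)$. Taking $\chi=k$ in (A.5), and using $\Phi_k'\ge c$, we get
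$$w^{*\top}b=w^{*\top}\Phi_k(u)+O(\sqrt\delta)\ge c\sigma^2-C\sqrt\delta .$$
Hence $w^{\circ\top}b\ge c-C\sqrt\delta$.

Finally, the identity function belongs to $\Psi$. So $|z^\top(\mu-b)|\le\delta$ for $z=w,w^\circ$, and both conclusions pass from $b$ to $\mu$. ∎

## Appendix B. A sufficient condition for Assumption 1

By linear programming duality, a vector $z$ with $X^\top z=e_j$ and $\max_i|z_i|\le R/n$ exists if and only if
$$\min_{\gamma:\,\gamma_j=1}\frac1n\sum_i|x_i^\top\gamma|\ge\frac1R.\tag{B.1}$$

Suppose that the rows are independent copies of a vector $x$ with $Exx^\top=I$, $|x|^2\le C_0p$ and $E|x^\top\gamma|\ge2|\gamma|/R$ for all $\gamma$. Let $p=o(n/\log^{10}n)$. The matrix Chernoff inequality gives $X^\top X\succeq nI/2$ with probability tending to one, so the leverages are at most $2C_0p/n$. Symmetrization and the contraction inequality give
$$E\sup_{|\gamma|=1}\Big|\frac1n\sum_i|x_i^\top\gamma|-E|x^\top\gamma|\Big|\le4\sqrt{p/n}.$$
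Thus (B.1) holds for every $j$ with probability tending to one. Under Assumptions 2 and 3, Theorem 1 then applies conditionally on the design, with $\tau^2=2C_0p/n$.
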